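\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsthm,mathtools,amssymb}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\newcommand{\cl}[1]{\mathcal{#1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\F{\mathbb{F}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\ii{\mathrm{i}}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{thm}[prop]{Theorem}
\newtheorem{definition}[prop]{Definition}
\numberwithin{prop}{subsection}

\title{Phase retrieval by pencils of binary questions:\\ How many complementary subspaces are needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

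\begin{document}
\maketitle

\begin{abstract}
A unit vector in a real or complex Hilbert space of dimension $2n$ is to be recovered, up to a phase, from $m$ binary questions. Each question asks whether the vector is closer to an $n$-dimensional subspace or to its orthogonal complement. Domel-White and Bodmann showed that $C\delta^{-2}n^2\log(\delta^{-1}n)$ independent random subspaces give accuracy $\delta$ for all inputs at once. We show that the optimal number of questions is of order $\delta^{-1}n$, with no logarithmic factor. More precisely, if an adversary may flip a fraction $\tau$ of the answers, the smallest worst-case error over all choices of subspaces and all decoders is of order $\min\{1,n/m+\tau\}$. It is attained by a polynomial-time algorithm and a nonadaptive design whose subspaces are equally spaced along $O(n)$ random circles in the Grassmannian. For independent subspaces the same algorithm has error $O((n/m)\log(m/n)+\tau)$, and in large dimensions no decoder can remove this logarithm. The optimal rate extends to inputs of rank $r$, with $rn$ in place of $n$. We also show that the original algorithm needs only $C\delta^{-2}n$ independent subspaces.
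\end{abstract}

\section{Introduction}\label{sec:intro}

The subject of this paper is the amount of binary information needed for phase retrieval. In the model of Domel-White and Bodmann \cite{DB}, one fixes $n$-dimensional subspaces $V_1,\dots,V_m$ of $\F^{2n}$, where $\F=\R$ or $\C$. For each $i$ one learns whether an unknown unit vector $x$ is closer to $V_i$ or to $V_i^\perp$. The task is to approximate $X=xx^*$ in operator norm. Their Principal Eigenspace Program (PEP) averages the projections onto the closer subspaces and returns the top eigenprojection. Their main theorem says that, for independent uniformly distributed subspaces,
\begin{equation}\label{eq:old}
m\ge C\delta^{-2}n^2\log(\delta^{-1}n)
\end{equation}
questions give accuracy $\delta$ for all $X$ simultaneously, with high probability. Flipping a fraction $\tau$ of the answers adds a term of order $\sqrt n\,\tau$ to their bound.

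Faster rates are known in neighboring models. For signs of Gaussian linear measurements, the error decays like $1/m$ up to logarithms \cite{JLBB}, and binary iterative hard thresholding achieves this decay \cite{MM}. Chen and Yuan extended that result to low-rank matrices \cite{CY2}. They also studied real one-bit phase retrieval, in which magnitudes of Gaussian functionals are compared with a threshold \cite{CY1}. There they obtained the uniform error $O((n/m)\log(m/n)+\tau)$ by Hamming distance minimization, the noiseless error $O((n/m)\log^2(m/n))$ by an efficient algorithm, and a lower bound of order $n/m$. Recently Chen, Li, Liu and Wei \cite{CLLW} recovered a fixed real vector from maximum-intensity indices of Haar projections, again with upper and lower bounds that agree up to logarithms. These papers do not treat half-dimensional subspaces, for which we know of no improvement on \eqref{eq:old}.

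Our goal is to find the exact order of the best uniform error for such subspaces. This requires more than a finer analysis of independent questions, because independence itself costs a logarithm. We therefore arrange the subspaces in \emph{pencils}. A pencil is a one-parameter family that rotates a subspace into its orthogonal complement. Each subspace we use is still uniformly distributed, and all of them are chosen before any answer is seen. The results are as follows.

\emph{Optimal Bound.} With probability at least $1-e^{-n}$, a design of
\[
m=O(\delta^{-1}n)
\]
subspaces in $O(n)$ random pencils allows every $X$ to be recovered in polynomial time, with error less than $\delta+C\tau$ under any $\tau m$ bit flips. The algorithm is not told $\tau$. Conversely, no choice of subspaces and no decoder has worst-case error below $c\min\{1,n/m+\tau\}$. Both statements hold for projections of any rank $r\le n$, with $rn$ in place of $n$. See Theorems~\ref{thm:main} and~\ref{thm:minimax}.

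\emph{Bounds for Independent Subspaces.} For the random subspaces of \cite{DB}, the same algorithm has error less than $\delta+C\tau$ as soon as
\[
m\ge C\delta^{-1}n\log(\delta^{-1}).
\]
For large $n$ this logarithm is necessary, so pencils are strictly better than independent subspaces. See Corollary~\ref{cor:main} and Theorem~\ref{thm:iid}. If one keeps both the subspaces and the algorithm of \cite{DB}, then \eqref{eq:old} can be replaced by $m\ge C\delta^{-2}n$, and $\sqrt n\,\tau$ by $\tau\sqrt{\log(e/\tau)}$; see Theorem~\ref{thm:pep}. This confirms the suggestion in \cite{DB} that the dimension can be removed from the fault term.

Several ideas are borrowed. The answers along a pencil quantize the phase of a complex linear functional of $X$, which links our design to quantized phase embeddings \cite{Bou} and phase-only compressed sensing \cite{JF,CN}. Our iteration is a variant of normalized binary iterative hard thresholding \cite{JLBB,MM,CY2}. It limits the influence of faults by localizing to a shrinking band, as in \cite{ABL}, and it uses a relaxed rank, as in \cite{JTK,LB}. Rotation averaging and sign-pattern counting also appear in \cite{CLLW}. Our main technical step is Proposition~\ref{prop:band}. By measuring the band in angle along each pencil, we control it at every scale down to $n/m$ using only nets of constant mesh.

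The remainder of Section~\ref{sec:intro} describes the measurements and the algorithm. Section~\ref{sec:pep} collects concentration estimates and applies them to (PEP). Section~\ref{sec:main} proves the main recovery theorem, and Section~\ref{sec:lower} proves the lower bounds.

\textbf{Notation:} Throughout, $d=2n$, and $\Proj_\F(r,d)$ is the set of rank-$r$ orthogonal projections on $\F^d$. ``Unitary'' means orthogonal when $\F=\R$. We write $\norm{\cdot}$ for the operator norm, $\norm{\cdot}_2$ for the Hilbert--Schmidt or Euclidean norm, and $\ip AB=\re\tr(A^*B)$. We set $\sgn t=1$ for $t>0$ and $\sgn t=-1$ otherwise. The letters $c,C$ denote positive absolute constants that may change from line to line. We make no attempt to optimize them.

\subsection{Binary Measurement Model}

If $P$ projects onto an $n$-dimensional subspace, then $R=2P-I$ is a traceless reflection, and the answer for the input $X$ is $\sgn\ip RX$. The answer depends only on the direction of the traceless part of $X$, so we take that direction as the unknown.

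\begin{definition}
Let $\cl H$ be the real Hilbert space of traceless self-adjoint $d\times d$ matrices over $\F$. Let $\Sigma_k\subset\cl H$ consist of the traceless parts $M-d^{-1}(\tr M)I$ of self-adjoint matrices $M$ of rank at most $k$. Let $\cl S_k=\{Z\in\Sigma_k:\norm Z_2=1\}$.
\end{definition}

The set $\Sigma_k$ is a symmetric cone, and $\Sigma_k+\Sigma_l\subset\Sigma_{k+l}$. Since $(\tr M)^2\le\rank(M)\norm M_2^2$,
\begin{equation}\label{eq:traceless}
\norm M_2^2\le2\norm{M-d^{-1}(\tr M)I}_2^2\qquad\text{if }\rank M\le n.
\end{equation}
For $X,Y\in\Proj_\F(r,d)$ with $1\le r\le n$, put
\[
X^\circ=\frac{X-(r/d)I}{\sqrt{r(1-r/d)}}\in\cl S_r,\qquad
\dist(X,Y)=\frac{\norm{X-Y}_2}{\sqrt{2r}}\le\norm{X^\circ-Y^\circ}_2 .
\]
For $r=1$ we have $\dist(X,Y)=\norm{X-Y}$, the error used in \cite{DB}. The set $\cl S_r$ also contains the normalized traceless parts of mixed states of rank at most $r$.

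\subsection{Measurement by Random Pencils}

On $\F^n\oplus\F^n$ let $J=\left(\begin{smallmatrix}I&0\\0&-I\end{smallmatrix}\right)$ and $K=\left(\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right)$. The \emph{pencil} of a unitary $U$ is the family of subspaces
\[
V_U(\theta)=U\{(\cos(\theta/2)v,\ \sin(\theta/2)v):v\in\F^n\}.
\]
Their reflections are $R_U(\theta)=U(\cos\theta\,J+\sin\theta\,K)U^*$, and $V_U(\theta+\pi)=V_U(\theta)^\perp$.

\begin{definition}
A \emph{random design of type $(N,L)$} consists of the $m=NL$ subspaces $V_{U_j}(\pi\ell/L)$, $1\le j\le N$, $0\le\ell<L$, where $U_1,\dots,U_N$ are independent Haar unitaries. For $i=(j,\ell)$ put $A_i=\sqrt d\,R_{U_j}(\pi\ell/L)$. A vector $s\in\{\pm1\}^m$ is a \emph{$\tau$-faulty measurement} of $X$ if $s_i\ne\sgn\ip{A_i}X$ for at most $\tau m$ indices.
\end{definition}

Type $(m,1)$ is the model of \cite{DB}. If only the subspaces $V_j$ are supplied in that case, one obtains Haar unitaries $U_j$ by drawing, once and for all, uniformly random orthonormal bases of $V_j$ and $V_j^\perp$.

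Each pencil defines a real-linear map from self-adjoint matrices to $\C$,
\[
w_j(Z)=\sqrt d\,\tr\big(U_j(J+\ii K)U_j^*Z\big),\qquad\text{and}\qquad
\ip{A_{(j,\ell)}}Z=\re\big(e^{-\ii\pi\ell/L}w_j(Z)\big).
\]
For $i=(j,\ell)$ we also write $w_i=w_j$. In particular, $|\ip{A_i}Z|\le|w_i(Z)|$.

\subsection{Approximate Recovery by Localized Averaging}\label{sec:alg}

The program (PEP) uses the top eigenspace of $\bar G=m^{-1}\sum_is_iA_i$, because the average of the projections selected by $s$ is $\frac12(I+d^{-1/2}\bar G)$. We start from the same matrix. We then correct the estimate repeatedly, using only those questions that it answers differently from $s$ and by a narrow margin.

\begin{definition}
The \emph{band} of width $\rho$ around $Y\in\cl H$ is
$\cl B(Y,\rho)=\{i:|\ip{A_i}Y|<\rho\,|w_i(Y)|\}$.
\end{definition}

The algorithm involves absolute constants $\eta,\lambda\in(0,1)$ and an absolute integer $\Lambda\ge2$, all fixed in Section~\ref{sec:conv}. Given a rank bound $r\le d$, let $k=\Lambda r$ if $2\Lambda r\le n$, and let $k=d$ otherwise. Thus $r\le k\le4\Lambda r$. Let $\Pi W$ be a point of $\Sigma_k$ nearest to $W\in\cl H$. If $k=d$, then $\Pi W=W$. Otherwise, as we check in Lemma~\ref{lem:step}, one obtains $\Pi W$ by replacing the $d-k$ consecutive eigenvalues of $W$ that have least variance by their mean.

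Let $Y_0=\Pi\bar G/\norm{\Pi\bar G}_2$, or any point of $\cl S_k$ if $\Pi\bar G=0$. Let $\rho_t=\sqrt2\,\lambda^t$. Given a stopping scale $\epsilon>0$, repeat the following for $t=0,1,\dots$ as long as $\rho_t\ge\epsilon$:
\begin{equation}\tag{LA}\label{eq:LA}
\begin{gathered}
G_t=\frac1m\sum_{\substack{i\in\cl B(Y_t,\rho_t)\\ s_i\ip{A_i}{Y_t}<0}}s_iA_i,\qquad
H_t=G_t-\ip{G_t}{Y_t}Y_t,\qquad
Y_{t+1}=\frac{\Pi(Y_t+\eta H_t)}{\norm{\Pi(Y_t+\eta H_t)}_2}.
\end{gathered}
\end{equation}
The output $\hat Y$ is the last iterate. The denominator in \eqref{eq:LA} is at least $1$, because $\norm{\Pi W}_2=\max_{Z\in\cl S_k}\ip WZ$ and $\ip{Y_t+\eta H_t}{Y_t}=1$. There are $O(\log(2+1/\epsilon))$ iterations. Once the matrices $U_jJU_j^*$ and $U_jKU_j^*$ are formed, each iteration takes one eigendecomposition and $O(Nn^2+n^3+m)$ further arithmetic operations.

\section{Uniform error bound for the principal eigenspace program}\label{sec:pep}

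We first sharpen the theorem of \cite{DB} without changing its measurements or its algorithm. There are two steps.
\begin{enumerate}
\item[(1)] We bound the maps $w_j$ uniformly on $\Sigma_k$ and count sign patterns. These tools are used again later.
\item[(2)] We show that $\bar G$ is close to its expectation for all inputs at once.
\end{enumerate}

\subsection{Concentration and counting}

Let $R=UJU^*$ with $U$ Haar distributed. Every $R_U(\theta)$ has the same law as $R$. A $1$-Lipschitz function on $SO(d)$ or $U(d)$, with the Hilbert--Schmidt metric, exceeds its mean by $t$ with probability at most $e^{-(d-2)t^2/24}$ \cite[Theorem 5.17]{Meckes}. The map $U\mapsto R$ is $2$-Lipschitz, and in the real case $SO(d)$ and $O(d)$ induce the same law of $R$. Hence every $1$-Lipschitz function $F$ of $R$ satisfies
\begin{equation}\label{eq:conc}
\P\{|F(R)-\E F(R)|>t\}\le2e^{-cdt^2}.
\end{equation}
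For $d=2$ this follows from boundedness. Since $\E R=0$, we obtain
\begin{equation}\label{eq:subg}
\E\exp\big(c|w_j(M)|^2/\norm M_2^2\big)\le2\qquad\text{for every self-adjoint }M\ne0.
\end{equation}
Unitary conjugation acts irreducibly on $\cl H$, so every invariant quadratic form on $\cl H$ is a multiple of $\norm Z_2^2$. The multiple is found by taking the trace of the form. With $[R,Z]=RZ-ZR$, this gives for $Z\in\cl H$
\begin{equation}\label{eq:moments}
d\,\E\ip RZ^2=\frac{d^2}{\dim\cl H}\norm Z_2^2\ge\norm Z_2^2,\qquad
\E\norm{[R,Z]}_2^2=\gamma\norm Z_2^2,\quad\gamma\ge1.
\end{equation}
For the last bound, note that $\gamma\dim\cl H$ is four times the dimension of the block off-diagonal subspace of $\cl H$, and this dimension is at least $n^2$.

\begin{lem}\label{lem:upper}
For $0<\epsilon\le1$, the set $\cl S_k$ has an $\epsilon$-net of size at most $(C/\epsilon)^{Ckn}$. For fixed $\cl I\subset\{1,\dots,N\}$ and $u\ge0$, with probability at least $1-e^{-u}$,
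\[
\sum_{j\in\cl I}|w_j(Z)|^2\le C(|\cl I|+kn+u)\norm Z_2^2\qquad\text{for all }Z\in\Sigma_k.
\]
\end{lem}
\begin{proof}
Let $\cl M$ be the set of self-adjoint matrices with $\rank M\le2k$ and $\norm M_2\le2$. Every $Z\in\cl S_k$ is the traceless part of some $M\in\cl M$: use \eqref{eq:traceless} if $k\le n$, and take $M=Z$ otherwise. Moreover, $w_j(Z)=w_j(M)$.

The real $d\times d$ matrices of rank at most $l$ and unit Hilbert--Schmidt norm have an $\epsilon$-net of size $(9/\epsilon)^{(2d+1)l}$ \cite[Lemma 3.1]{CP}. Applying this to real and imaginary parts and discretizing their norms, we obtain $\epsilon$-nets of size $(C/\epsilon)^{Ckn}$ for $\cl M$, and hence for $\cl S_k$.

Consider the seminorm $p(M)=(\sum_{j\in\cl I}|w_j(M)|^2)^{1/2}$. By \eqref{eq:subg}, Markov's inequality and a union bound, with probability at least $1-e^{-u}$ we have $p^2\le C(|\cl I|+kn+u)$ on a $\frac12$-net of $\cl M$. The difference between a point of $\cl M$ and its nearest net point splits spectrally into two elements of $\frac14\cl M$. So $\sup_{\cl M}p$ is at most twice the maximum of $p$ on the net.
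\end{proof}

We count answer strings with the following consequence of the main theorem of Basu, Pollack and Roy \cite{BPR}, whose bound in this situation is $\sum_{j\le v}\binom Mj4^{j+1}7^{u-1}$.

\begin{lem}\label{lem:signs}
Let $1\le v\le u$, and let $\cl Z\subset\R^u$ be a real algebraic set of dimension at most $v$, defined by polynomials of degree at most $4$. Then $M$ polynomials of degree at most $4$ take at most $C^u(1+M/v)^v$ different sign vectors in $\{-,0,+\}^M$ on $\cl Z$. The case $\cl Z=\R^u$, $v=u$ is allowed.
\end{lem}

\subsection{Accuracy of (PEP) for all inputs}

The treatment of faults below follows Plan and Vershynin \cite{PV}. For Gaussian linear measurements, a uniform square-root rate without additional logarithms was obtained by Abdalla, Balan and Chen \cite{ABC}.

\begin{thm}\label{thm:pep}
Take a random design of type $(m,1)$, and fix $D\ge0$ and $\tau\in[0,1]$. With probability at least $1-e^{-D}$, for every $X\in\Proj_\F(1,d)$ and every $\tau$-faulty measurement of $X$, each solution $\hat X$ of (PEP) satisfies
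\[
\norm{\hat X-X}\le C\Big(\sqrt{(n+D)/m}+\tau\sqrt{\log(e/\tau)}\Big).
\]
The last term is read as $0$ when $\tau=0$.
\end{thm}
\begin{proof}
We may assume $m\ge n+D$. By convexity we may also assume that $\hat X$ projects onto a top eigenvector of $\bar G$. Let $G(X)=m^{-1}\sum_j\sgn\ip{A_j}X\,A_j$. Its expectation is traceless and commutes with every unitary that commutes with $X$, so $\E G(X)=\mu(X-I/d)$. Here $\mu\ge\E|\ip{A_1}X|\ge c$, by \eqref{eq:subg}, \eqref{eq:moments} and H\"older's inequality. Since $\hat X-X$ has trace norm $2\norm{\hat X-X}$,
\[
0\le\ip{\bar G}{\hat X-X}\le-\mu\norm{\hat X-X}^2+2\norm{\bar G-\E G(X)}\,\norm{\hat X-X}.
\]
It therefore suffices to bound $\norm{\bar G-\E G(X)}$.

Fix a unit vector $v$, and let $g=(v^*A_jv)_{j\le m}$ and $\Xi_v=\sup_X|v^*(G(X)-\E G(X))v|$. By Lemma~\ref{lem:signs}, the sets $\{A:x^*Ax>0\}$, $x\in\F^d$, form a class of VC dimension at most $Cn$. Such a class has $L^2$ covering numbers at most $(C/\epsilon)^{Cn}$ for every probability measure \cite[Theorem 8.3.18]{Ver}. Apply this to the measure with mass $g_j^2/\norm g_2^2$ at $A_j$. It follows that the vectors $(g_j\sgn\ip{A_j}X)_j$, all of length $\norm g_2$, have $\epsilon\norm g_2$-nets of size $(C/\epsilon)^{Cn}$. Symmetrization and the tail form of Dudley's inequality \cite[Theorem 8.1.6]{Ver}, applied conditionally on the $A_j$, give for $p\ge1$
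\[
\norm{\Xi_v}_{L^p}\le\frac Cm\sqrt{n+p}\ \big\|\norm g_2\big\|_{L^p}\le\frac Cm\sqrt{(n+p)(m+p)}.
\]
The last step uses \eqref{eq:subg}. Take $p=D+1+4n\log9$. Markov's inequality and a union bound over a $\frac14$-net of at most $9^{4n}$ unit vectors show that
\[
\sup_X\norm{G(X)-\E G(X)}\le C\sqrt{(n+D)/m}
\]
with probability at least $1-e^{-D-1}$.

There are at most $(e/\tau)^{\tau m}$ possible sets $\cl I$ of faulty indices. Apply Lemma~\ref{lem:upper} to each, with $k=1$ and $u=\tau m\log(e/\tau)+D+1$. With probability at least $1-e^{-D-1}$ we get, for all inputs and faults,
\[
\norm{\bar G-G(X)}\le\frac{2\sqrt{\tau m}}m\sup_{\norm v_2=1}\Big(\sum_{j\in\cl I}|w_j(vv^*)|^2\Big)^{1/2}
\le C\Big(\tau\sqrt{\log(e/\tau)}+\sqrt{(n+D)/m}\Big).\qedhere
\]
\end{proof}

\section{From averaging to optimally accurate recovery}\label{sec:main}

We now analyze \eqref{eq:LA} for a random design of any type $(N,L)$. The argument has three steps.
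\begin{enumerate}
\item[(1)] On every plane spanned by two low-rank directions, a fixed fraction of the maps $w_j$ is well conditioned.
\item[(2)] A band of width $\rho$ contains $O(\rho m)$ questions. Of order $\rho m$ of them separate its center from any given input at distance at least $\rho/2$.
\item[(3)] Consequently the error of \eqref{eq:LA} shrinks with the band, until it reaches the order of $\epsilon+\tau$.
\end{enumerate}

\subsection{Conditioning of a pencil on planes}

\begin{lem}\label{lem:plane}
There is an absolute constant $\kappa\in(0,\frac14]$ with the following property. For every orthonormal pair $X,Z\in\cl H$, with probability at least $4\kappa$ both singular values of $w_1:\operatorname{span}_\R\{X,Z\}\to\C\cong\R^2$ lie in $[2\kappa,(2\kappa)^{-1}]$.
\end{lem}
\begin{proof}
Write $U=U_1$, $R=UJU^*$ and $R'=UKU^*$. Put $f=\sqrt d\ip RX$, $g=\sqrt d\ip RZ$ and $T=fZ-gX$. The map in question has determinant $\Delta=\sqrt d\ip{R'}T$.

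Replace $U$ by $U\operatorname{diag}(V,I)$, where $V$ is an independent Haar unitary on $\F^n$. This preserves the law of $U$ and the values of $R$ and $T$. It turns $\ip{R'}T$ into $2\re\tr(VB)$, where $B$ is the lower left block of $U^*TU$. We have $\E_V(2\re\tr(VB))^2\ge2\norm B_2^2/n$ and $\norm{[R,T]}_2^2=8\norm B_2^2$. Hence
\[
\E\Delta^2\ge\tfrac12\E\norm{[R,T]}_2^2 .
\]

We claim that the right side is at least an absolute constant. Let $\Gamma$ be the Gram matrix of $[R,X]$ and $[R,Z]$. Its mean is $\gamma I$ by \eqref{eq:moments}, and its entries are $C$-Lipschitz in $R$. So $\E\norm{\Gamma-\gamma I}^2\le C/d$ by \eqref{eq:conc}. The Cauchy--Schwarz inequality, with \eqref{eq:subg} and \eqref{eq:moments}, yields
\[
\E\norm{[R,T]}_2^2\ge\E\big[(\gamma-\norm{\Gamma-\gamma I})(f^2+g^2)\big]\ge2-C/\sqrt d .
\]
This proves the claim for large $d$.

In each of the finitely many remaining dimensions, the orthonormal pairs form a compact set. It therefore suffices to exclude that $f[R,Z]=g[R,X]$ for all $R$. For skew-adjoint $S$, the derivative of $\ip{e^{tS}Re^{-tS}}X$ at $t=0$ is $\tr(S[R,X])$. So this identity would make $g/f$ locally constant on the nonempty open set where $f\ne0$. The Grassmannian is a connected real-analytic manifold, so $g\equiv af$ for some $a\in\R$. This contradicts \eqref{eq:moments} for $Z-aX$, and the claim follows.

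By \eqref{eq:subg}, $\E\Delta^4\le C$. The Paley--Zygmund inequality now gives $\P\{|\Delta|\ge c\}\ge c$. Again by \eqref{eq:subg}, the larger singular value is at most $C$ outside an event of probability $c/2$. The product of the two singular values is $|\Delta|$, which completes the proof.
\end{proof}

\begin{lem}\label{lem:A}
There is an absolute constant $C_0\ge1$ such that, if $N\ge Ckn$, the following event $\cl A$ has probability at least $1-2e^{-cN}$.
\begin{enumerate}
\item[(a)] $\sum_{j\le N}|w_j(Z)|^2\le C_0N\norm Z_2^2$ for all $Z\in\Sigma_{4k}$.
\item[(b)] For every orthonormal pair $X,Z\in\cl S_{2k}$, there are at least $\kappa N$ indices $j$ for which both singular values of $w_j$ on $\operatorname{span}_\R\{X,Z\}$ lie in $[\kappa,\kappa^{-1}]$.
\end{enumerate}
\end{lem}
\begin{proof}
Part (a) is Lemma~\ref{lem:upper} with $u=N$. Let $\epsilon_0^2=\kappa^3/(2C_0)$. By the same lemma, there is a family of at most $e^{Ckn}$ orthonormal pairs $(X',Z')$ in $\cl S_{2k}$ that approximates every such pair within $\epsilon_0$ in both entries. By Lemma~\ref{lem:plane} and Chernoff's bound, outside an event of probability $e^{Ckn-\kappa N/2}$ every pair in the family has at least $2\kappa N$ indices with singular values in $[2\kappa,(2\kappa)^{-1}]$. If $(X',Z')$ approximates $(X,Z)$, then by (a) at most $\kappa N$ indices satisfy $|w_j(X-X')|^2+|w_j(Z-Z')|^2>\kappa^2$. For all other indices the singular values change by at most $\kappa$.
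\end{proof}

\subsection{Uniform estimates for the questions in a band}

For constants $0<c_1\le1$ and $C_1\ge C_0$, let $\cl E(\rho)$ be the event that the following two statements hold. First, for all $Y\in\cl S_k$ and $Z\in\Sigma_{2k}$,
\begin{equation}\label{eq:U}
|\cl B(Y,\rho)|\le C_1\rho m,\qquad\sum_{i\in\cl B(Y,\rho)}|w_i(Z)|^2\le C_1\rho m\norm Z_2^2 .
\end{equation}
Second, for all $X,Y\in\cl S_k$ with $\norm{X-Y}_2\ge\rho/2$,
\begin{equation}\label{eq:L}
\sum_{\substack{i\in\cl B(Y,\rho)\\ \ip{A_i}X\ip{A_i}Y<0}}|\ip{A_i}X|\ge c_1\rho^2m .
\end{equation}

\begin{prop}\label{prop:band}
The constants $c_1,C_1$ can be chosen absolute, in particular independent of $k$, so that the following holds. If $N\ge Ckn$, $0<\rho\le\sqrt2$ and
\[
\rho m\ge C\min\Big\{N,\ kn\log\frac m{kn}\Big\},
\]
then $\P(\cl A\setminus\cl E(\rho))\le Ce^{-c\rho m}$.
\end{prop}
\begin{proof}
\emph{Shifts.} Multiply each $U_j$ on the right by the block rotation through $\xi_j/2$, where the $\xi_j$ are independent and uniform in $[0,\pi)$. This preserves the law of the design. It multiplies $w_j$ by a unimodular constant, so it does not affect $\cl A$. We may thus keep the maps $w_j$ and place the questions of pencil $j$ at the angles $\xi_j+\pi\ell/L$.

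The quantities in \eqref{eq:U} and \eqref{eq:L} depend on these angles only modulo $\pi$. On $\R/\pi\mathbb Z$ the angles form a uniformly shifted grid. A closed arc of length $a\le\pi$ contains between $\lfloor aL/\pi\rfloor$ and $aL/\pi+1$ grid points. It meets the grid with probability $\min\{1,aL/\pi\}$, wherever it is located.

\emph{Patterns.} Put $b=\kappa^2\rho/2$ and $q=\lceil16\pi/b\rceil$. The \emph{pattern} of $Y\in\cl S_k$ is the list of signs, in $\{-,0,+\}$, of the numbers
\[
\re\big(e^{-\ii\pi l/q}w_j(Y)\big)\quad(0\le l<q)\qquad\text{and}\qquad|w_j(Y)|^2-\kappa^2,\qquad j\le N.
\]
It does not depend on the shifts. It determines whether $w_j(Y)=0$ and whether $|w_j(Y)|\ge\kappa$. When $w_j(Y)\neq0$, it confines $\arg w_j(Y)$ to an interval of length at most $b/16$.

Every self-adjoint matrix of rank at most $k$ has the form $F_1F_2^*+F_2F_1^*$ with $F_1,F_2\in\F^{d\times k}$. The numbers above are thus polynomials of degree at most $4$ in at most $8kn$ real variables. There are $N(q+1)\le Cm^2/(kn)$ of them, since $\rho m\ge kn$. By Lemma~\ref{lem:signs}, the number of patterns is at most a deterministic integer $p_*$ with
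\[
\log p_*\le Ckn\log(m/(kn)).
\]
We will take union bounds over patterns only when $bL<4\pi$. In that case $\rho m<8\pi\kappa^{-2}N$. Provided the constant in the hypothesis is large, the minimum there is then its second term, and $\log p_*$ is as small a multiple of $\rho m$ as we wish.

\emph{Proof of \eqref{eq:U}.} If $w_j(Y)=0$, no question of pencil $j$ is in the band. Otherwise the band consists of the angles $\theta$ with $|\cos(\theta-\arg w_j(Y))|<\rho$. These lie in an arc of length $\min\{\pi,\pi\rho\}$. So each pencil contributes at most $\rho L+1$ questions. If $\rho L\ge1$, then \eqref{eq:U} follows at once from Lemma~\ref{lem:A}(a).

Suppose $\rho L<1$, so that also $bL<4\pi$. Given $U_1,\dots,U_N$, list the patterns lexicographically, repeating the last one until the list has length $p_*$. For the $h$th pattern and each $j$, choose an arc of length exactly $\min\{\pi,2\pi\rho\}$ that contains the band angles in pencil $j$ of every $Y$ with that pattern. Let $\cl I_h$ be the set of $j$ whose grid meets the chosen arc. Given the unitaries, $\cl I_h$ contains each index independently with probability $\min\{1,2\rho L\}$. This conditional law does not depend on the unitaries, so $\cl I_h$ is independent of them.

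By Chernoff's bound, $|\cl I_h|\le4\rho m$ with probability at least $1-e^{-c\rho m}$. Apply Lemma~\ref{lem:upper} conditionally on $\cl I_h$, with rank $2k$ and $u=\rho m$. Outside an event of total probability $2e^{-c\rho m}$, we get $|\cl I_h|\le4\rho m$ and
\[
\sum_{j\in\cl I_h}|w_j(Z)|^2\le C\rho m\norm Z_2^2\qquad\text{for all }Z\in\Sigma_{2k}.
\]
For $Y$ with the $h$th pattern, the band has at most two questions in each pencil of $\cl I_h$ and none in the other pencils. A union bound over $h$ proves \eqref{eq:U}.

\emph{Proof of \eqref{eq:L}.} Fix unitaries for which $\cl A$ holds. For each pair of patterns realized by points at distance at least $\rho/2$, choose such points $X',Y'$ as representatives. Write $Y'=\cos\phi\,X'+\sin\phi\,Z$, where $Z\in\cl S_{2k}$ is orthogonal to $X'$ and $\rho/2\le\phi\le\pi$. If $Y'=-X'$, obtain $Z$ by orthonormalizing any element of $\Sigma_1$ that is not parallel to $X'$.

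Let $j$ be one of the at least $\kappa N$ indices given by Lemma~\ref{lem:A}(b) for $X',Z$. Then $|w_j(X')|,|w_j(Y')|\ge\kappa$. As $t$ runs through $[0,\pi]$, the argument of $w_j(\cos t\,X'+\sin t\,Z)$ moves monotonically through a total angle $\pi$. Its speed is at least the ratio of the smaller to the larger singular value, hence at least $\kappa^2$. So the angle $\alpha$ between $w_j(X')$ and $w_j(Y')$ lies in $[b,\pi]$.

Write $\arg w_j(X')=\arg w_j(Y')\pm\alpha$. With the same sign, consider the arc of angles
\[
\theta=\arg w_j(Y')\pm(\pi/2+t),\qquad b/4\le t\le b/2 .
\]
On this arc,
\[
\cos(\theta-\arg w_j(Y'))=-\sin t\in[-b/2,-b/8],\qquad
\cos(\theta-\arg w_j(X'))=\sin(\alpha-t)\ge b/8 .
\]
If $X,Y$ have the same patterns as $X',Y'$, the two cosines change by at most $b/16$, and both moduli remain at least $\kappa$. As $b<\rho$, every question in the arc occurs in the sum \eqref{eq:L} for $X,Y$ and contributes at least $\kappa b/16$.

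We claim that these arcs together contain at least $\kappa bm/(8\pi)$ questions. If $bL\ge4\pi$, this holds for all shifts, because each arc contains at least $\lfloor bL/(4\pi)\rfloor\ge bL/(8\pi)$ grid points. If $bL<4\pi$, the arcs meet their grids independently, each with probability $bL/(4\pi)$. The claim then fails with probability at most $e^{-\kappa bm/(32\pi)}$, and we take a union bound over at most $p_*^2$ pairs of patterns. This proves \eqref{eq:L} with $c_1=\kappa^6/(512\pi)$.
\end{proof}

When $\rho L\ge8\pi\kappa^{-2}$, the proof uses no union bound and shows $\cl A\subset\cl E(\rho)$. This is the reason that pencils avoid the logarithm.

\subsection{Uniform guarantees for the iteration}\label{sec:conv}

Set
\[
\eta=\frac{c_1}{8C_1^2},\qquad\lambda=(1-\eta c_1)^{1/4},\qquad C_2=\frac{64C_1}{c_1^2}.
\]
Choose the integer $\Lambda$ so large that $\omega=2/\sqrt{\Lambda-1}$ satisfies $1-2\omega\ge\lambda^2$. From now on $k$ is as in Section~\ref{sec:alg}, and $|H|_*=\sup_{Z\in\cl S_{2k}}\ip HZ$. The next lemma adapts the relative concavity argument of Liu and Barber \cite{LB} to $\Sigma_k$.

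\begin{lem}\label{lem:step}
Let $X\in\Sigma_r$, $Y\in\Sigma_k$, $H\in\cl H$ and $Y^+=\Pi(Y+\eta H)$. Then $\norm{Y^+-Y}_2\le2\eta|H|_*$, and
\[
\lambda^2\norm{X-Y^+}_2^2\le\norm{X-Y}_2^2-2\eta\ip H{X-Y}+\eta^2|H|_*^2 .
\]
\end{lem}
\begin{proof}
Let $W=Y+\eta H$ and $E=W-Y^+$. Expanding $\norm{W-Y^+}_2^2\le\norm{W-Y}_2^2$ gives $\norm{Y^+-Y}_2^2\le2\eta\ip H{Y^+-Y}$, which proves the first assertion. Next we show that
\begin{equation}\label{eq:concave}
\ip E{X-Y^+}\le\omega\norm{X-Y^+}_2^2 .
\end{equation}
If $k=d$, then $E=0$. Otherwise $k=\Lambda r$ and $k+r\le n$.

Among the matrices $M+\mu I$ with $M$ self-adjoint of rank at most $k$ and $\mu\in\R$, any one nearest to $W$ is traceless, by optimality of $\mu$. So $Y^+=M+\mu I$ is such a nearest matrix. By the Eckart--Young theorem, $M$ retains $k$ eigenvalues of $W-\mu I$ of largest modulus. The other $d-k$ eigenvalues of $W$ are consecutive and are replaced by their mean $\mu$, which justifies the description in Section~\ref{sec:alg}. It also follows that $EM=0$, and that the $k$th singular value of $M$ is at least $\norm E$.

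Let $X$ be the traceless part of $M'$, where $\rank M'\le r$, and let $Q$ project onto $\ker M$. Then $Q(M'-M)Q=QM'Q$ has rank at most $r$. Since $E=QEQ$ is traceless,
\[
\ip E{X-Y^+}=\ip E{Q(M'-M)Q}\le\sqrt r\,\norm E\,\norm{M'-M}_2 .
\]
The Eckart--Young theorem gives $\norm{M'-M}_2\ge\sqrt{k-r}\,\norm E$, and \eqref{eq:traceless} gives $\norm{M'-M}_2^2\le2\norm{X-Y^+}_2^2$. This proves \eqref{eq:concave}.

Finally, $Y^+-Y=\eta H-E$, so
\begin{align*}
\norm{X-Y}_2^2&=\norm{X-Y^+}_2^2+\norm{Y^+-Y}_2^2+2\ip{\eta H-E}{X-Y^+}\\
&\ge(1-2\omega)\norm{X-Y^+}_2^2+2\eta\ip H{X-Y}+\norm{Y^+-Y}_2^2-2\eta|H|_*\norm{Y^+-Y}_2 .
\end{align*}
The last two terms add up to at least $-\eta^2|H|_*^2$.
\end{proof}

We can now prove the main recovery theorem.

\begin{thm}\label{thm:main}
Let $1\le r\le d$ and $D\ge0$. Take a random design of type $(N,L)$ with $N\ge C(rn+D)$ and $m=NL$, and let
\begin{equation}\label{eq:eps}
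\epsilon\ge\frac Cm\min\Big\{N,\ rn\log\frac m{rn}+D\Big\}.
\end{equation}
With probability at least $1-e^{-D}$, the following holds for all $X\in\cl S_r$, all $\tau\in[0,1]$ and all $\tau$-faulty measurements of $X$. The output of \eqref{eq:LA} with stopping scale $\epsilon$ satisfies
\[
\norm{\hat Y-X}_2\le C(\epsilon+\tau).
\]
\end{thm}
\begin{proof}
Since $r\le k\le4\Lambda r$, Proposition~\ref{prop:band} applies to every $\rho_t\ge\epsilon$. These scales form a geometric sequence, and $\epsilon m\ge C(1+D)$. So $\cl A$ and all the corresponding events $\cl E(\rho_t)$ hold with probability at least $1-2e^{-cN}-Ce^{-c\epsilon m}\ge1-e^{-D}$. Assume that they hold. The rest of the proof is deterministic. Let $\rho_*=\max\{\epsilon,C_2\tau\}$. We may assume $\rho_*\le\sqrt2$, because the error never exceeds $2$.

\emph{The initial point.} By \eqref{eq:L} with $Y=-X$ and $\rho=\sqrt2$, we have $\sum_i|\ip{A_i}X|\ge2c_1m$. Lemma~\ref{lem:A}(a) and the Cauchy--Schwarz inequality give
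\[
\ip{\bar G}X\ge2c_1-2\sqrt{C_0\tau}\ge c_1,\qquad|\bar G|_*\le\sqrt{C_0}\le C_1 .
\]
Lemma~\ref{lem:step} with $Y=0$ yields $\lambda^2\norm{X-\eta\Pi\bar G}_2^2\le1-2\eta c_1+\eta^2C_1^2\le\lambda^4$. Thus $\norm{X-\eta\Pi\bar G}_2<1$, so $\ip X{\Pi\bar G}>0$ and $\norm{X-Y_0}_2\le\sqrt2=\rho_0$.

\emph{One step.} Suppose that $\rho=\rho_t\ge\rho_*$ and $e_t:=\norm{X-Y_t}_2\le\rho$. We show that $e_{t+1}\le\lambda\rho$. By \eqref{eq:U} and Cauchy--Schwarz, $|G_t|_*\le C_1\rho$, and hence $|H_t|_*\le2C_1\rho$. Since $\ip{G_t}{Y_t}\le0$ and $\ip X{Y_t}\ge0$,
\[
\ip{H_t}{X-Y_t}=\ip{G_t}X-\ip{G_t}{Y_t}\ip X{Y_t}\ge\ip{G_t}X .
\]
Compare the sum $m\ip{G_t}X$ with the left side of \eqref{eq:L} for $Y=Y_t$. An index that is not faulty contributes the same amount to both. A faulty index with $\ip{A_i}X\ne0$ occurs in at most one of them. Within the band, $|\ip{A_i}X|\le|w_i(X-Y_t)|+\rho|w_i(Y_t)|$. By \eqref{eq:U}, the two sums therefore differ by at most
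\[
\sum_{\substack{i\in\cl B(Y_t,\rho)\\ i\text{ faulty}}}|\ip{A_i}X|\le\sqrt{\tau m}\sqrt{C_1\rho m}\,(e_t+\rho)\le\tfrac14c_1\rho^2m ,
\]
where we used $\rho\ge C_2\tau$. So $\ip{G_t}X\ge\frac34c_1\rho^2$ if $e_t\ge\rho/2$, and $\ip{G_t}X\ge-\frac14c_1\rho^2$ in any case. Also $\eta^2|H_t|_*^2\le\frac12\eta c_1\rho^2$. For $Y^+=\Pi(Y_t+\eta H_t)$, Lemma~\ref{lem:step} gives
\[
\lambda^2\norm{X-Y^+}_2^2\le
\begin{cases}(1-\eta c_1)\rho^2&\text{if }e_t\ge\rho/2,\\[2pt](\frac14+\eta c_1)\rho^2&\text{if }e_t<\rho/2.\end{cases}
\]
Both bounds are at most $\lambda^4\rho^2$, because $\eta c_1\le\frac18$. As $\norm{Y^+}_2\ge1$, the point $Y_{t+1}$ is the projection of $Y^+$ onto the unit ball. That projection is nonexpansive, so $e_{t+1}\le\lambda\rho$.

\emph{The final steps.} Let $t_*$ be the first index with $\rho_{t_*}<\rho_*$. By induction, $e_{t_*}<\rho_*$. The algorithm may continue beyond $t_*$, but the bound $|H_t|_*\le2C_1\rho_t$ holds at every step that it performs. By Lemma~\ref{lem:step} and nonexpansiveness, $\norm{Y_{t+1}-Y_t}_2\le4\eta C_1\rho_t\le\rho_t$. Summing over $t\ge t_*$ gives $\norm{\hat Y-X}_2\le\rho_*+\rho_*/(1-\lambda)$.
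\end{proof}

To recover a projection of rank $r$, let $\hat X$ be the projection onto the span of $r$ top eigenvectors of $\hat Y$.

\begin{cor}\label{cor:main}
Let $1\le r\le n$, $0<\delta\le\frac12$ and $D\ge0$. Suppose that either
\begin{enumerate}
\item[(i)] $N=\lceil C(rn+D)\rceil$ and $L=\lceil C\delta^{-1}\rceil$, so that $m=O(\delta^{-1}(rn+D))$; or
\item[(ii)] $L=1$ and $m\ge C\delta^{-1}(rn\log(\delta^{-1})+D)$.
\end{enumerate}
Run \eqref{eq:LA} with $\epsilon=c\delta$. Then, with probability at least $1-e^{-D}$,
\[
\dist(\hat X,X)<\delta+C\tau
\]
for all $X\in\Proj_\F(r,d)$, all $\tau\in[0,1]$ and all $\tau$-faulty measurements of $X$.
\end{cor}
\begin{proof}
In both cases the hypotheses of Theorem~\ref{thm:main} hold. The inputs $X$ and $X^\circ$ have the same answers. Among rank-$r$ projections, $\hat X$ maximizes the inner product with $\hat Y$, so $\norm{\hat X^\circ-\hat Y}_2\le\norm{X^\circ-\hat Y}_2$. Hence $\dist(\hat X,X)\le2\norm{\hat Y-X^\circ}_2$.
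\end{proof}

\section{Lower bounds for uniformly accurate recovery}\label{sec:lower}

It remains to show that the rates cannot be improved. We prove two statements.
\begin{enumerate}
\item[(1)] No design has worst-case error of smaller order than $\min\{1,rn/m+\tau\}$.
\item[(2)] Independent subspaces leave two rank-one inputs at distance of order $(n/m)\log(m/n)$ unseparated.
\end{enumerate}
These cover the two designs of Corollary~\ref{cor:main}, the second for $r=1$ and large $n$. We do not claim that \eqref{eq:eps} is sharp for every intermediate type $(N,L)$.

\subsection{Arbitrary binary questions}

Let $e_r(m,\tau)$ be the infimum, over all choices of $m$ subspaces of dimension $n$ and all decoders $s\mapsto\hat X(s)$, of $\sup\dist(\hat X(s),X)$. The supremum runs over all $X\in\Proj_\F(r,d)$ and all $\tau$-faulty measurements $s$ of $X$. For the term $rn/m$ we compare the number of answer strings with a volume, as is done for hyperplanes in \cite{JLBB,CY1}.

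\begin{thm}\label{thm:minimax}
For all $1\le r\le n$, $m\ge1$ and $\tau\in[0,1]$,
\[
c\min\Big\{1,\frac{rn}m+\tau\Big\}\le e_r(m,\tau)\le C\min\Big\{1,\frac{rn}m+\tau\Big\}.
\]
The lower bound holds even for arbitrary questions $\sgn(\ip{M_i}X-t_i)$ with $M_i$ self-adjoint and $t_i\in\R$.
\end{thm}
\begin{proof}
For the upper bound, take $N=\lceil Crn\rceil$. If $m<N$, use $\dist\le1$. Otherwise apply Theorem~\ref{thm:main} with $D=1$, $L=\lfloor m/N\rfloor$ and $\epsilon=C/L$, and pass to $\hat X$ as in Corollary~\ref{cor:main}. Ignoring the remaining $m-NL$ questions at most doubles the fraction of faults.

For the lower bound, suppose that a decoder has worst-case error $\delta$. We use only real projections. Put $v=r(d-r)\ge rn$. By polar decomposition, every real rank-$r$ projection equals $FF^*$ with $F=\binom ST$, where $S$ is a symmetric $r\times r$ matrix and $S^2+T^*T=I$. These equations define an algebraic set in at most $2v$ variables. For fixed $S$, every solution is $T=O(I-S^2)^{1/2}$ with $O$ an isometry from $\R^r$ to $\R^{d-r}$. Such isometries form a manifold of dimension $v-r(r+1)/2$. So the algebraic set has dimension at most $v$. By Lemma~\ref{lem:signs}, at most $(C(1+m/v))^v$ fault-free answer strings occur.

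For $B\in\R^{(d-r)\times r}$, the projection $X$ onto the graph of $B$ has blocks $X_{11}=(I+B^*B)^{-1}$ and $X_{21}=BX_{11}$. For two such graphs,
\[
(B-B')X_{11}=X_{21}-X_{21}'-B'(X_{11}-X_{11}').
\]
Hence $\norm{B-B'}_2\le4\norm{X-X'}_2$ when $\norm B,\norm{B'}\le1$. The contractions $B$ with a given answer string therefore lie in a Hilbert--Schmidt ball of radius $8\sqrt{2r}\,\delta$.

Let $B$ have independent centered Gaussian entries of variance $1/(16d)$. Then $\E\norm B\le(\sqrt r+\sqrt{d-r})/(4\sqrt d)\le\frac12$, so $B$ is a contraction with probability at least $\frac12$. Its density is at most $(C\sqrt d)^v$, and each of the balls has volume at most $(C\delta\sqrt{r/v})^v$. Since $rd\le2v$, we obtain $\frac12\le(C\delta(1+m/v))^v$. Thus $\delta\ge c\min\{1,rn/m\}$.

Now let $\tau>0$. For $0\le\theta\le\pi/2$, let $X_\theta$ project onto $\{(\cos\theta\,u,\sin\theta\,u,0):u\in\F^r\}$. Each $\ip{M_i}{X_\theta}$ is an affine function of $(\cos2\theta,\sin2\theta)$, so each answer changes at most twice along this curve. Divide the interval into $q=\lceil2/\tau\rceil$ equal parts. The endpoints of some part differ in at most $2m/q\le\tau m$ answers, so one string is a $\tau$-faulty measurement of both. Their distance is $\sin(\pi/(2q))\ge1/q\ge\tau/3$. Hence $\delta\ge\tau/6$.
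\end{proof}

\subsection{The cost of independence}

We show by the second moment method that some pair of nearby inputs is separated by none of the questions. For $0<\delta\le\frac14$ and a self-adjoint $2\times2$ matrix $M$, let $h(M)=1$ if $\sgn(u_0^*Mu_0)\ne\sgn(u_\delta^*Mu_\delta)$, where $u_\theta=(\cos\theta,\sin\theta)^T$. Let $h(M)=0$ otherwise. The set of $\theta\in\R/\pi\mathbb Z$ with $u_\theta^*Mu_\theta>0$ is an arc. Averaging over rotations therefore shows that
\begin{equation}\label{eq:h}
\E h(M)\le2\delta/\pi\le\delta
\end{equation}
whenever the law of $M$ is invariant under conjugation by real rotations.

A \emph{frame} is a matrix $F\in\F^{d\times2}$ with $F^*F=I$. A reflection $R$ separates $Fu_0$ from $Fu_\delta$ exactly when $h(F^*RF)=1$. For uniformly distributed $R$ and frames $F,F'$, put
\[
p=\E\,h(F^*RF)\le\delta,\qquad f(\Omega)=\E\,h(F^*RF)\,h(F'^*RF'),\qquad\Omega=F^*F'.
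\]
By unitary invariance, $p$ does not depend on $F$, and $f$ depends only on $\Omega$.

\begin{lem}\label{lem:pair}
Let $n\ge C$ and $\sigma=(1-\norm\Omega^2)^{1/2}$. If $\sigma>0$, then $f(\Omega)\le C\delta^2\sigma^{-8}$. If $\norm\Omega\le\frac12$, then $|f(\Omega)-f(0)|\le C\delta^2\norm\Omega^2$.
\end{lem}
\begin{proof}
Write $F'=F\Omega+F''S$, where $S=(I-\Omega^*\Omega)^{1/2}$ and the matrix $(F,F'')$ has four orthonormal columns. Let $T$ be $\sqrt n$ times the compression of $R$ to these columns. The corresponding compression $B$ of the projection $(I+R)/2$ has the matrix beta law; see \cite[Proposition 4.1.4]{AGZ} for its eigenvalue density. That is, $B$ has density proportional to $\det(B(I-B))^\nu$ on $0\prec B\prec I$, where $\nu=(n-5)/2$ for $\F=\R$ and $\nu=n-4$ for $\F=\C$. So $T$ has density $\psi=c_n\chi^\nu$ on $\{\norm T<\sqrt n\}$, where $\chi(T)=\det(I-T^2/n)$.

On this set, $\chi\le e^{-\norm T_2^2/n}$. The first derivatives of $\chi$ are bounded there by $C\norm T_2/n$, and its second derivatives by $C/n$. Also $c_n\le C$, because $\chi^\nu\ge c$ for $\norm T\le1$. Hence $\psi$, extended by zero, is twice continuously differentiable, and $\psi$ and its derivatives of order at most two are bounded by $Ce^{-c\norm T_2^2}$.

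Let $\cl L_\Omega$ be the linear map that replaces the lower right $2\times2$ block of $T$ by $\binom\Omega S^*T\binom\Omega S$ and keeps the other blocks. Its norm is at most $2$. It is block triangular, and its determinant is that of $M\mapsto SMS$ on a space of dimension at most $4$. So $\det\cl L_\Omega\ge\sigma^8$. Since $h$ is invariant under positive scaling, a change of variables gives
\[
f(\Omega)=\int h(T_{11})\,h(T_{22})\,\frac{\psi(\cl L_\Omega^{-1}T)}{\det\cl L_\Omega}\,dT .
\]
The fraction is at most $C\sigma^{-8}e^{-c\norm T_2^2}$. For $\norm\Omega\le\frac12$, its derivatives in $\Omega$ of order at most two are bounded by $Ce^{-c\norm T_2^2}$. Applying \eqref{eq:h} to a Gaussian law on each diagonal block gives
\[
\int h(T_{11})\,h(T_{22})\,e^{-c\norm T_2^2}\,dT\le C\delta^2.
\]
This proves the first assertion, and it bounds the second derivatives of $f$ by $C\delta^2$ on $\norm\Omega\le\frac12$. Replacing $F'$ by $-F'$ shows that $f$ is even, so its gradient vanishes at $0$. The second assertion follows from Taylor's theorem.
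\end{proof}

\begin{thm}\label{thm:iid}
Let $n\ge C$ and $m\ge Cn$, and take $m$ independent uniformly distributed $n$-dimensional subspaces of $\F^{2n}$. With probability at least $0.99$, there are $X,Y\in\Proj_\F(1,2n)$ with identical answers and
\[
\norm{X-Y}\ge\frac n{128\,m}\log\frac mn .
\]
On this event, every decoder errs by at least half this amount on some input.
\end{thm}
\begin{proof}
Let $a=m/n$ and $\delta=(\log a)/(64a)$, and let $R_1,\dots,R_m$ be the reflections of the subspaces. Let $\Theta$ be the uniform measure of the set of frames $F$ with $h(F^*R_jF)=0$ for all $j$. Any such frame gives two inputs with identical answers at distance $\sin\delta\ge\delta/2$. So it suffices to show that $\P\{\Theta>0\}\ge0.99$.

Let $\Omega=F^*F'$ for independent uniform frames. For each fixed $R$, the average of $h(F^*RF)$ over $F$ equals $p$. Therefore $\E f(\Omega)=p^2$. By Fubini's theorem and $(1-p)^2\ge\frac12$,
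\begin{equation}\label{eq:second}
\frac{\E\Theta^2}{(\E\Theta)^2}=\E\Big(\frac{1-2p+f(\Omega)}{(1-p)^2}\Big)^m\le\E\exp\big(2m(f(\Omega)-p^2)_+\big).
\end{equation}
We use two facts about $\Omega$:
\begin{equation}\label{eq:omega}
\E e^{cn\norm\Omega^2}\le2,\qquad\P\{\sigma\le t\}\le(Ct)^n\quad(0<t\le1).
\end{equation}
The first holds because each entry of $\Omega$ is distributed as a coordinate of a uniform unit vector. For the second, note that $\sigma$ is the minimum, over unit vectors $u\in\F^2$, of the distance from $F'u$ to the range of $F$. For fixed $u$, the beta distribution of the squared distance shows that the distance is at most $2t$ with probability at most $d(2t)^{d-2}$. A $t$-net of at most $(3/t)^4$ unit vectors gives the claim for $n\ge6$.

We split the last expectation in \eqref{eq:second} into three parts, taking $a$ and $n$ large.

On $\{\sigma\le a^{-1/16}\}$, we use $f\le\delta$. This part is at most $(Ca^{-1/16})^na^{n/32}\le e^{-n}$.

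On $\{\sigma>a^{-1/16},\ \norm\Omega>\frac12\}$, Lemma~\ref{lem:pair} gives $2mf\le Cn(\log a)^2/\sqrt a$. This event has probability at most $2e^{-cn}$ by \eqref{eq:omega}. So this part is at most $2e^{-cn/2}$.

Finally, consider $\{\norm\Omega\le\frac12\}$. By Lemma~\ref{lem:pair} and $f\ge0$,
\[
p^2=\E f(\Omega)\ge f(0)-f(0)\,\P\{\norm\Omega>\tfrac12\}-C\delta^2\,\E\norm\Omega^2\ge f(0)-C\delta^2/n .
\]
Hence on this event $2m(f-p^2)_+\le\zeta(1+n\norm\Omega^2)$, where $\zeta=C(\log a)^2/a$. By \eqref{eq:omega} and Jensen's inequality, this part is at most $e^{C\zeta}$.

For sufficiently large $a$ and $n$, the three parts add up to at most $1.01$. The Cauchy--Schwarz inequality then gives $\P\{\Theta>0\}\ge(\E\Theta)^2/\E\Theta^2\ge0.99$.
\end{proof}

\end{document}
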